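# Between Batch and Sequential Teaching: The Round Complexity of Teaching Without Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A suitable sequential learner can be taught any hypothesis from a finite class of VC dimension $d$ with $O(d)$ examples, while collusion-free batch teaching can require $\Theta(d^2)$. The two settings differ in the amount of interaction and also in what counts as collusion. We impose the batch condition of Goldman and Mathias in every round and ask what interaction alone can achieve. For every fixed $r$, we construct classes on which $r$ rounds require $\tilde\Omega(d^{1+1/r})$ examples, whatever the learner. Hence no collusion-free model with a bounded number of rounds is linear in the VC dimension. We also give an $r$-round protocol that uses $O(r^2(d\log(D+1))^{1+1/r})$ examples, where $D$ is the self-directed learning complexity of the class. Our hard classes have $D\le d^2$, so the exponent $1+1/r$ is exact among classes with polynomial $D$.

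## 1 Introduction

In machine teaching, a teacher who knows a target hypothesis chooses labeled examples that lead a learner to it. A long-standing aim is a model in which the two parties cannot collude and the number of examples is linear in the VC dimension $d$. The standard test for collusion is due to Goldman and Mathias [8]: the learner must still succeed when an adversary adds correctly labeled examples to the teacher's set.

For a single batch, this aim is now known to be unattainable. The best batch model that passes the test is non-clashing teaching [12], whose complexity $\mathsf{NCTD}$ is $O(d^2)$ [11]. Quadratic lower bounds were recently obtained for recursive teaching [4] and for $\mathsf{NCTD}$ [2, 16]. Without the test, one batch of $d$ examples suffices [15].

Mansouri, Chen, Vartanian, Zhu and Singla [14] proposed interaction as another route. Extending the local preference model of [3], they placed batch and sequential learners in one framework and constructed a sequential learner that can be taught in $O(d)$ rounds with one example each. Their collusion condition is weaker than the batch test. They asked how other notions of collusion-freeness would affect sequential teaching.

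We apply the Goldman–Mathias test to every round. This gives a scale of complexities $\mathsf{GMTD}_r$, indexed by the number of rounds $r$, with $\mathsf{GMTD}_1=\mathsf{NCTD}$. Our results are as follows.

- For every fixed $r$, some classes of VC dimension at most $d$ have $\mathsf{GMTD}_r=\tilde\Omega(d^{1+1/r})$. Nearly linear cost requires $\Omega(\sqrt{\log d})$ rounds. The bound holds for all learners, including every preference family of [14] (§4).
- Every finite class has $\mathsf{GMTD}_r=O(r^2(d\log(D+1))^{1+1/r})$, where $D$ is its self-directed learning complexity (§5).
- The two bounds match up to logarithmic factors among classes with polynomial $D$. There, each additional round lowers the worst-case cost by a polynomial factor (§5.2 and Table 1).

| Rounds | $1$ | $2$ | $3$ | fixed $r$ | $\lceil\log d\rceil$ |
|---|---|---|---|---|---|
| Examples | $\tilde\Theta(d^2)$ | $\tilde\Theta(d^{3/2})$ | $\tilde\Theta(d^{4/3})$ | $\tilde\Theta(d^{1+1/r})$ | $\tilde O(d)$ |

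*Table 1: Worst-case cost over classes with VC dimension at most $d$ and $D\le d^2$. Tildes hide powers of $\log d$.*

To our knowledge, no superlinear lower bound was known for any $r\ge2$. For $r=1$, the bound of [2] is sharper than ours by logarithmic factors.

Our construction owes several ideas to Chen, Liang and Wang [4]. They evaluate a hypothesis level by level, record its jumps in a word, test nearby jumps at random, and analyze shattered sets through a common word. The greedy covering in Appendix B.1 is also adapted from their work. The new ingredient is a recursion under which the hypotheses left undistinguished after one round again form a hard class.

## 2 The Teaching Model

**The teaching domain.** Let $\mathcal X$ be a finite set of instances and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ contain at least two hypotheses. Both parties know $\mathcal H$, and only the teacher knows the target $h^\star\in\mathcal H$. For $H\subseteq\mathcal H$ and a set $Z$ of labeled examples, $H(Z)$ is the set of hypotheses in $H$ consistent with $Z$. We write $\mathsf{VCD}(\mathcal H)$ for the largest size of a set of instances on which $\mathcal H$ realizes every labeling. Logarithms are base two.

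**The learner.** A learner maps the sequence of sets of examples received so far to a hypothesis. The learners of [14] minimize a preference function of the current version space and the previous hypothesis. With any fixed rule for breaking ties, they are special cases.

**Interaction protocol and teaching objective.** Teaching follows Protocol 1.

> **Protocol 1.** For rounds $\rho=1,\dots,r$:
> 1. The teacher, knowing $h^\star$ and $Z_1,\dots,Z_{\rho-1}$, chooses a set $S_\rho$ of examples labeled by $h^\star$.
> 2. An adversary chooses a set $Z_\rho\supseteq S_\rho$ of examples labeled by $h^\star$.
> 3. The learner receives the unordered set $Z_\rho$ and outputs a hypothesis $h_\rho$.

A teacher-learner pair *succeeds* if $h_r=h^\star$ for every target and every adversary. Its *cost* is the worst-case value of $\sum_\rho|S_\rho|$. The adversary's examples are not charged.

## 3 The Complexity of Teaching

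### 3.1 Teaching Dimension for a Fixed Number of Rounds

**Definition 1.** $\mathsf{GMTD}_r(\mathcal H)$ is the least cost of a successful $r$-round teacher-learner pair.

This quantity is nonincreasing in $r$. For $r=1$, success is the Goldman–Mathias condition, so $\mathsf{GMTD}_1=\mathsf{NCTD}$ by [12]. Thus $\mathsf{GMTD}_r=O(\mathsf{VCD}^2)$ for all $r$ by [11].

### 3.2 Collusion-freeness

The condition of [14] asks that a learner who uniquely prefers a hypothesis keep it under further consistent examples. This still allows the following code.

For each $h\in\mathcal H$, add an instance $x_h$ that all of $\mathcal H$ labels $1$. Add also a decoy hypothesis whose only negative new instance is $x_h$. Start the learner at a further hypothesis that labels all new instances $0$. The example $(x_h,1)$ refutes the initial hypothesis and exactly one decoy. The learner can therefore read off $h$, move there, and stay.

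In Protocol 1, the adversary erases this code by adding all the new instances to the teacher's set.

## 4 Lower Bounds for Few Rounds

### 4.1 Complexity Results

A *self-directed* learner repeatedly chooses an unseen instance, predicts its label, and is told the true label, until no instance remains [9]. Let $\mathsf{SDC}(\mathcal H)$ be the least worst-case number of mistakes of such a deterministic learner.

**Theorem 1.** There is a constant $c>0$ such that, for all integers $d,r$ with $1\le r\le c\sqrt{\log d}$, some finite class $\mathcal H$ satisfies
$$\mathsf{VCD}(\mathcal H)\le d,\qquad \mathsf{SDC}(\mathcal H)\le d^2,\qquad \mathsf{GMTD}_r(\mathcal H)\ge\frac{c\,d^{1+1/r}}{20^r\log^6 d}.$$

The class for $r$ rounds will be covered by copies of classes for $r-1$ rounds, which we call faces. After the teacher's first move, the adversary finds a face in which many hypotheses are still indistinguishable, and continues inside it. The difficulty is to arrange this while keeping the VC dimension small.

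### 4.2 Recursive Construction of the Class

Fix integers $r,\lambda$ with $L=\lambda^{r+1}\ge16$, and put $\theta=\lceil\log L\rceil$ and $q=(r+1)2^{rL}$. The elements of $[L]=\{1,\dots,L\}$ are *levels*. For $L$-tuples $o,u$, let $\Delta(o,u)$ be the highest level where they differ, or $0$ if they are equal.

**Definition 2 (System).** Let $I\subseteq[L]$. An *$I$-system* consists of a product $U=\Omega_1\times\dots\times\Omega_L$ of finite nonempty sets, with $|\Omega_i|=1$ for $i\notin I$, and a map $M:U\times U\to2^I$ such that:

- **(S1)** $M(o,o)=\emptyset$. For $u\ne o$, we have $\max M(o,u)=\Delta(o,u)$, and $M(o,u)$ does not depend on the coordinates of $u$ below this level.
- **(S2)** Whether $s\in M(o,u)$ does not depend on the coordinates of $o$ below $s$.

A system defines a hypothesis class. Its instances are the pairs $(s,o)\in[L]\times U$, and we call $o$ the *origin* of the instance. The hypothesis $u\in U$ labels $(s,o)$ by $1$ iff $s\in M(o,u)$. By (S1), distinct elements of $U$ give distinct hypotheses.

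We define $I$-systems $\mathsf S_j(I)$ for all $I$ and $0\le j\le r$. In $\mathsf S_0(I)$, let $\Omega_i=[q]$ for $i\in I$, and let $M(o,u)=\{\Delta(o,u)\}$ for $u\neq o$. The recursive step uses a standard construction of large girth.

**Lemma 2.** For finitely many positive integers $(a_\phi)$, there is a finite nonempty set $\Omega$ with, for each $\phi$, a partition into parts of size $a_\phi$, such that the incidence graph of points and parts has no cycle of length at most $12$. Parts of different partitions count as different. If all $a_\phi=1$, we may take $|\Omega|=1$.

*Proof.* A free product of finitely many finite groups is residually finite [10]. Take a finite quotient $\Omega$ of the free product of the groups $\mathbb Z/a_\phi\mathbb Z$ in which no nonempty reduced word of at most six syllables becomes trivial. Partition it into the left cosets of each factor. A cycle of length $2m\le12$ would give a reduced word of $m$ syllables that is trivial in $\Omega$. ∎

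Two distinct points are *adjacent* if they share a part, which is then unique. Any two points are joined by at most one path of length at most $6$. The *gate* of a point $p$ in a part $P$ is $p$ itself if $p\in P$. Otherwise it is the point of $P$ adjacent to $p$, if there is one. The girth makes gates unique.

**Faces.** Let $j\ge1$. We build the sets $\Omega_i$ of $\mathsf S_j(I)$ in increasing order of $i$, along with tuples $(J;P_1,\dots,P_i)$ called partial faces. The partial faces of height $0$ are the sets $J\subseteq I$.

At level $i$, apply Lemma 2 with one index $\phi$ for each partial face $(J;P_1,\dots,P_{i-1})$. Take $a_\phi$ to be the size of the $i$th factor of $\mathsf S_{j-1}(J)$, and identify each part of the $\phi$th partition with that factor. Appending any such part $P_i$ to $\phi$ gives a partial face of height $i$.

A partial face of height $L$ is a *face of type $J$*. We view it as the subset $\Phi=P_1\times\dots\times P_L$ of $U$. It carries a copy of $\mathsf S_{j-1}(J)$, whose map we denote by $M_\Phi$. Two facts follow directly:

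- For each $J\subseteq I$, the faces of type $J$ partition $U$.
- For a part $P$ at level $i$ and any $o\in U$, exactly one face has $i$th part $P$ and higher parts containing $o_{i+1},\dots,o_L$. We call it $\Phi(P,o)$.

**Traces.** A *word* is a string over $\{0,1,2\}$ of length at most $L$. Its nonzero positions are *letters*, and its positions holding $2$ are *marks*. We write $w_{\le i}$ and $w_{>i}$ for the parts of $w$ up to and above level $i$.

We assign a word $w(o,u)$ of length $L$, the *trace*, to each pair $o,u\in U$. First consider a face $\Phi=P_1\times\dots\times P_L$, an origin $o\in U$, and $v\in\Phi$.

The *exit level* $\ell$ is the highest level with $o_\ell\notin P_\ell$, or $0$ if there is none. Choose $\tilde o\in\Phi$ agreeing with $o$ above $\ell$. If $o_\ell$ has a gate $g$ in $P_\ell$, require also $\tilde o_\ell=g$. Put $R=M_\Phi(\tilde o,v)$, and define a word $w_\Phi(o,v)$ as follows.

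1. Its letters above $\ell$ are the elements of $R$ above $\ell$. Of these, only the highest is a mark.
2. Suppose $\ell>0$. If the gate $g$ exists and $\ell\notin R$, the first $\ell$ symbols are those of $w(o,o[\ell\mapsto g])$. Otherwise they are $0^{\ell-1}2$.

Here $o[\ell\mapsto g]$ is $o$ with its $\ell$th coordinate replaced by $g$. By (S2), the remaining freedom in $\tilde o$ has no effect.

**Definition 3 (Trace).** Let $t=\Delta(o,u)$.

- If $t=0$, set $w(o,u)=0^L$.
- If $o_t$ and $u_t$ are not adjacent, set $w(o,u)=0^{t-1}2\,0^{L-t}$.
- If they share the part $P$, set $w(o,u)=w_\Phi(o,v)$, where $\Phi=\Phi(P,o)$ and $v\in\Phi$ agrees with $u$ at levels $\ge t$.

In the last case the exit level is below $t$, so the recursion ends. By (S1), the choice of $v$ has no effect. For $t>0$, the highest letter of $w(o,u)$ is a mark at $t$, and the trace does not depend on the coordinates of $u$ below $t$.

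**Traps.** Divide $[L]$ into consecutive *blocks* of size $\lambda^j$. A *trap function* $\eta_j$ maps each word of length $\ell\ge1$ to a level in the block of $\ell$. A letter $i$ of a word $y$ is *caught* if $y$ has a mark below $i$ and the highest such mark $\ell$ satisfies $\eta_j(y_{\le\ell})=i$. A word is *accepted* if none of its letters is caught.

The definition of $\mathsf S_j(I)$ is completed by
$$s\in M(o,u)\iff w(o,u)_s\ne0\ \text{ and }\ 0^{s-1}1\,w(o,u)_{>s}\text{ is accepted}.\tag{1}$$

The next two lemmas are proved in Appendices A and B.

**Lemma 3.** For $j\ge1$ and any trap functions, $\mathsf S_j(I)$ is an $I$-system, and each of its instances $x$ has the following properties.

1. On any face, the label of $x$ is a Boolean function of the labels of at most two instances of the system carried by that face.
2. For each $u\in U$ there is a set of at most two levels such that, whenever $J\subseteq I$ avoids them, the label of $x$ is constant on the face of type $J$ containing $u$.

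Let $\Pi_j$ be the largest number of labelings that a system $\mathsf S_j(I)$ induces on a set $[L]\times O$ with $|O|\le L$.

**Lemma 4.** The trap functions can be chosen so that $\log\Pi_r\le300\cdot5^r\theta^3\lambda^r$.

### 4.3 Proof of Theorem 1

Let $\mathcal H$ be the class of $\mathsf S_r([L])$, with trap functions as in Lemma 4.

*Step (i): the adversary.* Suppose a teacher has cost $k\le L/2^{r+1}$. After $\rho$ rounds, we maintain a copy $U_\rho\subseteq\mathcal H$ of some $\mathsf S_{r-\rho}(I_\rho)$ and a set $K_\rho\subseteq U_\rho$ such that:

- the same sequence $Z_1,\dots,Z_\rho$ is a legal play against every target in $K_\rho$;
- $|K_\rho|\ge2^{-\rho L}|U_\rho|$ and $|I_\rho|\ge L-(2^{\rho+1}-2)k$;
- on $U_\rho$, each instance of $\mathcal H$ is a function of at most $2^\rho$ instances of the copy.

Initially $K_0=U_0=\mathcal H$. Let $\rho<r$, and let $S(u)$ be the teacher's next set when the target is $u\in K_\rho$. On $U_\rho$, the instances in $S(u)$ are functions of at most $2^\rho k$ instances of the copy. By Lemma 3(2), deleting at most $2^{\rho+1}k$ levels from $I_\rho$ gives a type $J(u)$ such that all of them are constant on the face of type $J(u)$ containing $u$.

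Let $I_{\rho+1}$ be the most frequent of the at most $2^L$ values of $J(u)$. The faces of this type partition $U_\rho$. So in one of them, which we take as $U_{\rho+1}$, the set
$$K_{\rho+1}=\{u\in K_\rho\cap U_{\rho+1}:J(u)=I_{\rho+1}\}$$
has density at least $2^{-(\rho+1)L}$.

The adversary plays $Z_{\rho+1}=\bigcup_{u\in K_{\rho+1}}S(u)$. Every hypothesis in the face is consistent with this set, so the move is legal against all of $K_{\rho+1}$. Lemma 3(1) gives the third invariant.

At the end $I_r\ne\emptyset$, so $|K_r|\ge2^{-rL}q=r+1$. Some target in $K_r$ is therefore not output in any round. Hence $\mathsf{GMTD}_r(\mathcal H)>L/2^{r+1}$.

*Step (ii): self-directed learning.* A learner can find the coordinates of the target $u$ from the top down. At level $i$, it queries instances $(i,o)$ with $o$ equal to $u$ above $i$, tries each value of $o_i$ in turn, and predicts $1$. By (S1), it errs exactly when $o_i=u_i$. Thus $\mathsf{SDC}(\mathcal H)\le L$.

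*Step (iii): parameters.* Let $A=8100$ and
$$\lambda=\Big\lfloor\big(d/(A\,5^r\log^3d)\big)^{1/r}\Big\rfloor.$$
For small $c$, the condition $1\le r\le c\sqrt{\log d}$ makes $d$ large and $\lambda\ge1$. Rounding loses at most a factor of two in $\lambda$, so
$$d^2\ \ge\ L\ \ge\ \frac{d^{1+1/r}}{A^2\,10^{r+1}\log^6d}\ >\ d.$$
The last inequality uses $d^{1/r}\ge2^{\sqrt{\log d}/c}$.

Since $\theta\le3\log d$, Lemma 4 gives $\Pi_r\le2^d$. Any $d+1$ instances involve at most $L$ origins, so they are not shattered. Step (i) now gives the stated bound. ∎

## 5 Upper Bounds for Few Rounds

### 5.1 Complexity Results

**Theorem 5.** Let $d=\mathsf{VCD}(\mathcal H)$ and $D=\mathsf{SDC}(\mathcal H)$. For every $r\ge1$,
$$\mathsf{GMTD}_r(\mathcal H)=O\big(r^2\,(d\log(D+1))^{1+1/r}\big).$$

For nonempty $H\subseteq\mathcal H$ and $T\subseteq\mathcal X$, let $\mathsf{LD}(H,T)$ be the Littlestone dimension of $H$ on $T$ [13]. This is the largest depth of a complete binary query tree on $T$ whose every path is consistent with some member of $H$. It is monotone in both arguments, and it is at most the logarithm of the number of labelings of $T$.

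It is known that one batch of $O(d\log^2(2+\mathsf{LD}(\mathcal H,\mathcal X)/d))$ examples suffices [18]. The parameter $D$ is at most $\mathsf{LD}(\mathcal H,\mathcal X)$, but Theorem 1 shows that it cannot replace it in that bound.

Fix an optimal self-directed learner. List the instances on which it errs for target $h$ in order, as $x_1(h),\dots,x_D(h)$, padding with blanks. Let $T_a(h)$ be the set of instances among the first $a$ entries. Write $g\equiv_a h$ if the first $a$ entries for $g$ and $h$ coincide.

The runs on two targets agree until the first query on which the targets differ, and there exactly one run errs. This gives two facts.

- **(F1)** If $g\equiv_a h$, then $g$ and $h$ agree on $T_a(h)$.
- **(F2)** If $g\ne h$, then, after possibly swapping them, there is an $i$ such that $g\equiv_{i-1}h$ and they differ on $x_i(h)$.

For $K\subseteq\mathcal H$, put $K[h,a]=\{g\in K:g\equiv_a h\}$.

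**Definition 4 (Thin set).** Let $\nu\geq 0$ be real. A set $K$ is *$(p,\nu)$-thin* if each $h\in K$ has *cut points* $0=a_0<\dots<a_{p'}=D+1$, with $p'\le p$, such that
$$\mathsf{LD}\big(K[h,a_i],\,T_{a_{i+1}-1}(h)\big)\le\nu\qquad\text{for all }i<p'.$$

Both parties maintain a set $K$ of candidates, initially $\mathcal H$. In each round, they use an agreed assignment of a sample $S(h)$, labeled by $h$, to every $h\in K$. The teacher sends $S(h^\star)$. On seeing $Z$, both replace $K$ by
$$K'=\{h\in K(Z):S(h)\subseteq Z\}.$$
The target stays in $K'$. Moreover, *every member of $K'$ is consistent with the sample of every other member*.

**Lemma 6.** Let $K$ be $(p,\nu)$-thin, let $m\ge1$ be an integer, and let $0<\varepsilon<1$. There are samples of size at most $pm(\nu/\varepsilon+1)$ such that every resulting $K'$ is $\big(pm,\frac{\nu}{m(1-\varepsilon)}\big)$-thin. In addition, $S(h)$ includes the instance $x_i(h)$, if it exists, for every new cut point $i$ of $h$.

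*Proof.* *Step (i): greedy cut points.* Given a cut point $a$ of $h$, let the next one be the least $b>a$ with $\mathsf{LD}(K[h,a],T_b(h))>\nu$, or $D+1$ if there is none. By monotonicity, these points never fall behind those of Definition 4, so they give at most $p$ intervals. If $g\equiv_c h$, then $g$ and $h$ have the same greedy cut points up to $c$.

*Step (ii): the samples.* Let $a<b$ be consecutive greedy cut points of $h$, and put $C=K[h,a]$. For $g\in C$ and $a\le c\le D$, define
$$\beta_g(c)=\min_Q\big\{\mathsf{LD}(C(Q),T_c(g))+\varepsilon|Q|\big\},$$
where $Q$ ranges over samples labeled by $g$. This is nondecreasing in $c$. We have $\beta_h(a)=0$ by (F1), and $\beta_h(b-1)\le\nu$.

Put $\delta=\nu/m$ and $c_0=a$. For $s\in[m]$, let $c_s$ be the least $c\in(a,b)$ with $\beta_h(c)>s\delta$, or $b$ if there is none. In particular $c_m=b$. Let $Q_s(h)$ attain $\beta_h(c_s-1)\le s\delta$, so that $|Q_s(h)|\le\nu/\varepsilon$.

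The points $c_s$, taken over all greedy intervals, are the new cut points of $h$. The sample $S(h)$ consists of all the sets $Q_s(h)$ and the labeled instances $x_{c_s}(h)$.

*Step (iii): thinness.* Let $h\in K'$ and suppose $c=c_s<c_{s+1}$. We claim that
$$\beta_g(c)\ge s\delta\qquad\text{for all }g\in K'[h,c].\tag{2}$$
This is trivial for $s=0$. For $s\ge1$, the point $a$ is also a greedy cut point of $g$, and its next one exceeds $c$. If $\beta_g(c)\le s\delta$, then $Q_s(g)$ was chosen at a depth of at least $c$. By monotonicity,
$$\mathsf{LD}(C(Q_s(g)),T_c(g))+\varepsilon|Q_s(g)|\le s\delta.$$
But $h$ is consistent with $Q_s(g)$, and $T_c(g)=T_c(h)$. This contradicts $\beta_h(c)>s\delta$ and proves (2).

Put $Q=Q_{s+1}(h)$ and $T=T_{c_{s+1}-1}(h)$. Take a tree of depth $n=\mathsf{LD}(K'[h,c],T)$ witnessing this dimension. Each of its paths $\pi$ is realized by some $g\in K'[h,c]$, which is also consistent with $Q$. By (2),
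$$\mathsf{LD}(C(Q\cup\pi),T_c(h))\ge s\delta-\varepsilon(|Q|+n).$$
Attaching the corresponding trees below the leaves gives
$$(s+1)\delta\ \ge\ \mathsf{LD}(C(Q),T)+\varepsilon|Q|\ \ge\ s\delta+(1-\varepsilon)n.$$
Hence $n\le\delta/(1-\varepsilon)$. ∎

*Proof of Theorem 5.* By Sauer's lemma [17], a set of at most $D$ instances has at most $(D+1)^d$ labelings. So $\mathcal H$ is $(1,\nu)$-thin for $\nu=d\log(D+1)\ge1$.

Apply Lemma 6 repeatedly with $\varepsilon=1/(r+1)$ and $m=\lceil(e\nu)^{1/r}\rceil$. After $\rho\le r$ rounds, the candidates are $(m^\rho,\nu_\rho)$-thin, where
$$m^\rho\nu_\rho=\nu(1-\varepsilon)^{-\rho}<e\nu.$$
In particular $\nu_r<1$. Stop as soon as $\nu_\rho<1$. Each round played starts with $\nu_\rho\ge1$, so it costs at most $(r+2)\,m\,e\nu$. The total is $O(r^2\nu^{1+1/r})$.

Suppose two candidates $g\ne h$ remain, and take $i$ as in (F2). If $i$ is a cut point of $h$, then $g$ contradicts the last sample $S(h)$. Otherwise $i$ lies strictly between two cut points of $h$. The pair $g,h$ then shows that the dimension for this interval is at least $1$. Both cases are impossible, so only the target remains. ∎

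### 5.2 Comparing Different Numbers of Rounds

**Corollary 7.** Consider the classes with $\mathsf{VCD}\le d$ and $\mathsf{SDC}\le d^2$.

1. For each fixed $r$, the largest value of $\mathsf{GMTD}_r$ is $\tilde\Theta(d^{1+1/r})$.
2. For each fixed $r$, some of them have $\mathsf{GMTD}_r/\mathsf{GMTD}_{r+1}\ge d^{\frac1{r(r+1)}-o(1)}$.
3. Cost $O(d\log^3d)$ is achievable in $\lceil\log d\rceil$ rounds. In the worst case, cost $d\log^{O(1)}d$ requires $\Omega(\sqrt{\log d})$ rounds.

*Proof.* Combine Theorems 1 and 5. For the last claim, take $c$ small and $r=\lfloor c\sqrt{\log d}\rfloor$. Theorem 1 then gives cost at least $d\,2^{\Omega(\sqrt{\log d})}$. ∎

## 6 Discussion and Conclusion

Under the Goldman–Mathias condition, interaction can reduce the cost of teaching from nearly quadratic to nearly linear. This supports the view of [14] that sequential teaching is stronger than batch teaching. The gain comes gradually, however, and no fixed number of rounds achieves linear cost.

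Three questions remain open.

1. Theorem 5 depends on $\log\mathsf{SDC}$. This parameter is at least the recursive teaching dimension [5] and is not bounded in terms of the VC dimension [1]. Over all finite classes, we therefore place the $r$-round cost only between $\tilde\Omega(d^{1+1/r})$ and $O(d^2)$.
2. The number of rounds needed for nearly linear cost in Corollary 7 lies between order $\sqrt{\log d}$ and order $\log d$.
3. The learner in Theorem 5 remembers its candidate set. We do not know whether the current version space and hypothesis would suffice, as they do in [14].

## A Supplementary Materials for §4: Proof of Lemma 3

We argue by induction on $j$, so each $M_\Phi$ satisfies (S1) and (S2).

**Lemma 8.**

1. $w(o,u)=w_\Phi(o,u)$ for every face $\Phi$ containing $u$.
2. The symbols of $w(o,u)$ at levels $\ge s$ do not depend on the coordinates of $o$ below $s$.

*Proof.* (1) The case $u=o$ is immediate. Otherwise let $t=\Delta(o,u)$. Since $u\in\Phi$, the exit level satisfies $\ell\le t$. If $\ell<t$, then $\Phi$ is the face used in Definition 3.

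If $\ell=t$, then $R$ has no element above $\ell$. By (S1), the gate $g$ exists with $\ell\notin R$ exactly when $u_\ell$ is that gate. In this case both words equal $w(o,o[\ell\mapsto g])$. Otherwise $u_\ell$ is not adjacent to $o_\ell$, and both words consist of a single mark at $\ell$.

(2) Let $o,o'$ agree at levels $\ge s$, and use induction on $t=\Delta(o,u)$. If $t<s$, both traces vanish at these levels. Otherwise both are a single mark at $t$, or both are defined from the same $\Phi$ and $v$.

If both exit levels are below $s$, the claim follows from (S2). If not, the exit levels equal some $\ell\ge s$, and the two origins have the same gate or both have none. Then (S2) gives the same symbols above $\ell$ and the same case in rule 2. The induction hypothesis handles the remaining symbols, since a trace ignores its second argument below the highest differing level. ∎

*Proof of Lemma 3.* Property (S1) follows from (1) and the remarks after Definition 3. Property (S2) follows from Lemma 8(2). Every letter of a trace lies either at a level with $|\Omega_i|>1$ or in a value of some $M_\Phi$. Hence $M(o,u)\subseteq I$.

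Fix an instance $x=(s,o)$ and a face $\Phi$ with exit level $\ell$. For $u\in\Phi$, put $R(u)=M_\Phi(\tilde o,u)$. Lemma 8(1) gives three cases.

- If $s>\ell$, the word tested in (1) has no letter above a mark. The label is $1$ iff $s\in R(u)$.
- If $s=\ell$, the tested word again has no letter above a mark, and $w(o,u)_s=2$. The label is always $1$.
- If $s<\ell$, the label is always $0$ unless the gate $g$ exists and $u'=o[\ell\mapsto g]$ labels $x$ by $1$. In that case, let $y=0^{s-1}1\,w(o,u')_{>s}$ and $\tau=\max\{\ell,\eta_j(y_{\le\ell})\}$. Every letter above $\ell$ has $\ell$ as its nearest lower mark. So the label is $1$ iff $\ell\notin R(u)$ and $\tau\notin R(u)$.

This proves the first property.

For the second, let $t=\Delta(o,u)$. On a face of type $J$, every value of $R$ is a subset of $J$. If $t<s$, every face containing $u$ has exit level below $s$, so it suffices that $s\notin J$.

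If $t\ge s$, require $t\notin J$. Then $P_t=\{u_t\}$, the exit level is $t$, and the gate is $u_t$ if it exists. Thus $\tau$, when defined, does not depend on $J$. Requiring also $\tau\notin J$ makes the label constant. ∎

## B Supplementary Materials for §4: Proof of Lemma 4

Fix $j\in[r]$ and put
$$B=\lambda^j,\qquad n=16B\theta,\qquad N=(\theta+1)n.$$
A letter $i$ of a word $w$ is *tested above $e$* if $w$ has a mark $\ell$ in the block of $i$ with $e<\ell<i$. Let $f_e(w)$ be the number of letters above $e$ that are not tested above $e$.

### B.1 Choosing the Traps

**Lemma 9.** There is a trap function $\eta_j$ with the following property. For every set $\mathcal R$ of at most $L^2$ words, there is a set $\mathcal K$ of at most $L^8$ words such that:

> If $w$ has length $L$, and $N$ distinct accepted words have the form $\sigma w_{>|\sigma|}$ with $\sigma\in\mathcal R$, then one of them has a prefix in $\mathcal K$ of some length $e\ge|\sigma|$ such that $w$ has at most $n+2f_e(w)$ letters above $e$.

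For $\mathcal R_0=\{0^{s-1}1:s\in[L]\}$, this holds with $e=|\sigma|$.

*Proof.* Choose the values of $\eta_j$ independently and uniformly in their blocks.

*Step (i): bundles.* Let $\mathcal K$ be closed under prefixes, with $|\mathcal K|\le L^8$. Consider distinct words $y_1,\dots,y_n$ of length $L$. Let $e_i$ be the length of the longest prefix of $y_i$ in $\mathcal K$, and let $e^-$ and $e^+$ be the least and greatest $e_i$. These words form a *$\mathcal K$-bundle* if there is a word $w$ such that:

- each $y_i$ agrees with $w$ above $e_i$;
- the number $T$ of letters of $w$ tested above $e^+$ is at least $n$;
- $w$ has at most $4T$ letters above $e^-$.

The bundle *survives* if none of these $T$ letters is caught in any $y_i$.

This event depends only on the values of $\eta_j$ at prefixes of the $y_i$ longer than $e^+$. Such prefixes lie outside $\mathcal K$. They are pairwise distinct, because the $y_i$ are distinct and agree above $e^+$. If $T_\ell$ of the tested letters have $\ell$ as their nearest lower mark, the survival probability is
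$$\prod_\ell(1-T_\ell/B)^n\le\exp(-nT/B)\le L^{-23T}.$$
There are at most $|\mathcal K|^n(2L+1)^{4T}\le L^{16T}$ bundles with a given $T$. So the survival probabilities of all $\mathcal K$-bundles sum to at most $1/4$.

*Step (ii): chains of bundles.* Start with $\mathcal K$ equal to the prefix closure of $\mathcal R$. A *chain* repeatedly picks a $\mathcal K$-bundle and adds all prefixes of its words to $\mathcal K$. During the first $2L^3$ steps,
$$|\mathcal K|\le(L+1)(L^2+2L^3n)\le66L^6\le L^8.$$

In a fixed chain, the survival events involve disjoint values of $\eta_j$, so they are independent. Summing over chains, the probability that some chain of length $2L^3$ survives entirely is at most $4^{-2L^3}$. There are at most $3^{2L^3}$ sets $\mathcal R$. Also, a first bundle for $\mathcal R_0$ survives with probability at most $1/4$.

We can therefore fix $\eta_j$ so that every surviving chain is shorter than $2L^3$ and no first bundle for $\mathcal R_0$ survives. For each $\mathcal R$, let $\mathcal K$ result from a maximal surviving chain. Then no $\mathcal K$-bundle survives.

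*Step (iii): the conclusion.* Given $N$ words as in the statement, sort them by the lengths $e_1\le\dots\le e_N$ of their longest prefixes in $\mathcal K$. Each word agrees with $w$ above its $e_i$, since $\mathcal R\subseteq\mathcal K$.

Let $a_0$ count the letters of $w$ above $e_1$. For $1\le g\le\theta+1$, let $a_g$ count those above $e_{gn}$. These are nonnegative integers with $a_0\le2^\theta$, so $a_g\ge a_{g-1}/2$ for some $g$.

Put $e=e_{gn}$ and $T=a_g-f_e(w)$. If $T\ge n$ and $T\ge a_g/2$, the words numbered $(g-1)n+1,\dots,gn$ form a surviving bundle. So one of these inequalities fails, and $a_g\le n+2f_e(w)$.

For $\mathcal R_0$, the set $\mathcal K$ is its prefix closure, so the longest prefix in $\mathcal K$ is $\sigma$ itself. ∎

We use these trap functions from now on.

### B.2 The Sets $M(o,u)$ Are Small

Put $\mu_j=32\cdot5^j\theta^2$.

**Lemma 10.** In $\mathsf S_j(I)$, let $\Delta(o,u)\le b$ and $0\le a\le b\le L$, and put $\Lambda=b-a$. Then
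$$|M(o,u)\cap(a,b]|\le\mu_j(\Lambda/\lambda+\lambda^j).$$
For $j\ge1$ and $e\ge a$, the same bound holds for $N+n+2f_e(w(o,u))$.

*Proof.* The case $j=0$ is clear. Let $j\ge1$ and $w=w(o,u)$. Cut $(e,b]$ into intervals immediately after each mark. The letters in one such interval are either a single mark or a subset of some $M_\Phi(\tilde o,v)$, with $\Delta(\tilde o,v)$ equal to the top of the interval. By induction, an interval of length $\Lambda'$ has at most $\mu_{j-1}(\Lambda'/\lambda+\lambda^{j-1})$ letters.

Within a block, the letters counted by $f_e(w)$ all lie in one interval. At most $\Lambda/\lambda^j+2$ blocks meet $(e,b]$. Since the intervals are disjoint,
$$f_e(w)\le\mu_{j-1}\big(\Lambda/\lambda+(\Lambda/\lambda^j+2)\lambda^{j-1}\big)=2\mu_{j-1}(\Lambda/\lambda+\lambda^{j-1}).$$
As $N+n\le32\theta^2\lambda^j$, the second claim follows.

If $M(o,u)\cap(a,b]$ has at least $N$ elements, apply Lemma 9 with $\mathcal R_0$ to the words in (1) for the lowest $N$ of them. Above one of these levels, say $e$, the trace has at most $n+2f_e(w)$ letters. Every element of $M(o,u)$ is a letter, so the first claim follows from the second. ∎

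### B.3 All Traces Follow One Trace

**Lemma 11.** In $\mathsf S_j(I)$ with $j\ge1$, fix a nonempty set $O$ of at most $L$ origins. To each $u\in U$ we can assign $z\in O$ and $c\in\{0,\dots,L\}$ such that, with $w=w(z,u)$:

1. If $o\in O$ and $i=\Delta(z,o)>c$, then
$$w(o,u)=\begin{cases}w(o,z)_{\le i}\,w_{>i}&\text{if }w_i=0,\\ 0^{i-1}2\,w_{>i}&\text{otherwise.}\end{cases}$$
2. The *frame* of $u$, consisting of $z$, $c$, and the prefixes $w(o,u)_{\le c}$ for $o\in O$ with $\Delta(z,o)\le c$, takes at most $L^4\,\Pi_{j-1}$ values as $u$ varies.

*Proof.* By Lemma 8(2), $w(o,u)$ agrees with $w(z,u)$ above $\Delta(z,o)$. So only the prefixes need attention.

We scan the levels $i=L,L-1,\dots,1$. We maintain a nonempty set $G\subseteq O$ of origins that agree above $i$, a face $\Phi$ whose parts above $i$ contain their coordinates, and $v\in\Phi$ such that
$$w(o,u)_{\le i}=w(o,v)_{\le i}\qquad\text{for all }o\in G.\tag{3}$$
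Initially $G=O$, $v=u$, and $\Phi$ is any face containing $u$. The origin $z$ will be a member of the final $G$. At level $i$, let $P$ be the $i$th part of $\Phi$, and take the first case that applies.

*Case (a): two origins in $G$ have different gates in $P$.* Stop with $c=i$, and take one of them as $z$. Their $i$th coordinates are joined by a path of length at most $6$ through $P$. Such a path is unique, so the two origins and $c$ leave at most three possibilities for $P$. They also leave at most three for $\Phi=\Phi(P,z)$.

*Case (b): some origin in $G$ has its $i$th coordinate $p$ in $P$.* Keep the origins with this coordinate and continue, so that $z_i=p$.

A dropped origin $o$ has exit level $i$, and its gate is $p$ if it has one. If it has one, then $\tilde o$ and $\tilde z$ agree at levels $\ge i$. By (S2), $i\in M_\Phi(\tilde o,v)$ iff $w_i\ne0$. Rule 2 then gives the formula in part 1. If $o$ has no gate, then $o_i$ is not adjacent to $z_i$. Both cases of the formula then give the correct prefix $0^{i-1}2$.

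*Case (c): all origins in $G$ have exit level $i$.* Those with a gate have the same gate $g$, and by (S2) they agree on whether $i\in M_\Phi(\tilde o,v)$. If none has a gate, or if this membership holds, all the prefixes equal $0^{i-1}2$. Stop with $c=i$.

Otherwise choose $o\in G$ with gate $g$, and let $Q$ be the part containing $o_i$ and $g$. Replace $\Phi$ by $\Phi(Q,o)$. Replace $v$ by a member of this face that has $i$th coordinate $g$ and agrees with $o$ above $i$. Equation (3) still holds, by rule 2 for origins with gate $g$ and by non-adjacency to $g$ for the others. There are two subcases.

- Some $o'\in G$ with $o'_i\ne o_i$ also has gate $g$. Stop with $c=i$ and $z=o$. The part $Q$ is the first part on the unique path of length at most $4$ from $o_i$ to $o'_i$. So $o$, $o'$ and $c$ determine the new face.
- There is no such $o'$. Keep the origins with $i$th coordinate $o_i$ and continue. The dropped origins have prefix $0^{i-1}2$, and $w_i=2$, as part 1 requires.

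If the scan never stops, set $c=0$.

It remains to count frames. Given $z$ and $c>0$, either all the prefixes in the frame are $0^{c-1}2$, or (3) holds with $v$ in one of at most $3L$ faces. On a fixed face, Lemma 8(1) shows that the traces are determined by the sets $M_\Phi(\tilde o,v)$ for $o\in O$. These take at most $\Pi_{j-1}$ joint values. Hence there are at most
$$L(L+1)(1+3L\,\Pi_{j-1})\le L^4\,\Pi_{j-1}$$
frames. ∎

### B.4 Counting Labelings

*Proof of Lemma 4.* In $\mathsf S_0(I)$, choose $z\in O$ minimizing $c=\Delta(z,u)$. Then $\Delta(o,u)=\max\{c,\Delta(o,z)\}$ for all $o\in O$. So $\Pi_0\le L(L+1)\le L^3$.

Now let $j\ge1$. Fix a frame, and write $w=w(z,u)$ for a hypothesis $u$ with this frame.

*Step (i): stems.* We show that each instance $(s,o)$ either is forced to have label $0$ or has a *stem* $\sigma$ determined by the frame. In the second case, its label is $1$ iff $\sigma w_{>|\sigma|}$ is accepted and a fixed condition on $w_{|\sigma|}$ holds. With $i=\Delta(z,o)$, equation (1) and Lemmas 8(2) and 11 give the following cases.

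| Case | Stem | Condition |
|---|---|---|
| $s>\max\{i,c\}$ | $0^{s-1}1$ | $w_s\ne0$ |
| $s=i>c$ | $0^{s-1}1$ | none |
| $s<i$ and $i>c$ | $0^{s-1}1\,w(o,z)_{(s,i]}$ | $w_i=0$ |
| $s\le c$ and $i\le c$ | $0^{s-1}1\,w(o,u)_{(s,c]}$ | none |

In the last two rows, the label is forced to $0$ if the trace shown has symbol $0$ at level $s$.

Among instances labeled $1$, distinct stems give distinct words $\sigma w_{>|\sigma|}$. This is clear for equal lengths. Suppose $|\sigma|<|\sigma'|=e$, so that $e>c$. Either $\sigma'=0^{e-1}1$, while $\sigma$ has a letter, or $\sigma'$ ends in a mark, while $w_e=0$. In both cases the words differ.

*Step (ii): encoding a labeling.* Let $\mathcal R$ be the set of at most $L^2$ stems, and take $\mathcal K$ from Lemma 9. Sort the distinct stems of the instances labeled $1$ by length. List the first $N$, or all of them if there are fewer, each with its symbol $w_{|\sigma|}$. There are at most $(3L^2+1)^N\le L^{3N}$ such lists.

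If the list is shorter than $N$, it determines the labeling. An instance is then labeled $1$ iff its stem is listed and its condition holds.

Otherwise, Lemma 9 provides a listed stem $\sigma$ for which $\sigma w_{>|\sigma|}$ is a member of $\mathcal K$ followed by at most $F$ letters. Here $F$ is the largest value of $n+2f_e$ over all traces and levels $e$. Record $\sigma$ and this word, with at most $L^2\cdot L^8\cdot L^{2F}$ possibilities.

The record and the list reveal $w$ at all levels $\ge|\sigma|$. They therefore determine the labels of all instances whose stems are at least as long as $\sigma$. The labels for shorter stems are read from the list as before.

*Step (iii): the recursion.* Lemma 10 with $\Lambda=L$ gives $N+F\le2\mu_j\lambda^r$. Including the choice of frame,
$$\Pi_j\le L^{14+3N+2F}\,\Pi_{j-1}\le L^{7\mu_j\lambda^r}\,\Pi_{j-1}.$$
Therefore
$$\log\Pi_r\le\theta\Big(3+7\lambda^r\sum_{j=1}^r\mu_j\Big)\le300\cdot5^r\theta^3\lambda^r.\qquad∎$$
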